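\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{thmtools,thm-restate}

\newcommand{\B}{\mathbf{B}}
\newcommand{\Sv}{\mathbf{S}}
\newcommand{\SOM}{\mbox{SOM}^-}

\begin{document}
\title{Counting the Speakers: A Short Proof of Consensus in Memoryless
Silence Cliques with at Least Three Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Counting the Speakers}
\institute{}
\maketitle

\begin{abstract}
We give a short proof of the consensus theorem of Aranda, D\'iaz, Gaona and
Valencia for \emph{Silence Opinion Memoryless} ($\SOM$) models, a variant of
DeGroot dynamics in which agents may withhold their opinions. The theorem
states that on a clique with $n\geq 3$ agents, all opinions converge to a
common value. Our proof rests on one identity: the unweighted sum of what an
agent perceives from the others is an affine function of that agent's opinion,
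and the function is the same for every agent. The identity gives a single
contraction inequality that covers all patterns of silence. No reference
speaker is chosen, and no result on stochastic matrices is needed. For
$n\geq 3$, the one-step contraction factor is the best possible in terms of
$n$, the number of speakers, and the least influence between distinct agents.
\end{abstract}

\section{Introduction}

Opinions in a social network are shaped by what its members choose to say. In
the DeGroot framework~\cite{degroot}, everybody speaks in every round, and each
agent moves to a weighted average of the opinions they hear. The theory of the
\emph{Spiral of Silence}~\cite{noelle} holds instead that people who feel
outnumbered tend to keep quiet.

Aranda, D\'iaz, Gaona and Valencia~\cite{aranda} combine the two ideas in their
\emph{memoryless} ($\SOM$) models. An agent speaks only when enough of the
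voices they last heard were close to their own view, and a silent agent
influences nobody else. The main theorem of~\cite{aranda} says that silence of
this kind cannot prevent \emph{consensus} on a clique with at least three
agents.

The delicate point is that agents may have no \emph{self-influence}. A speaker
then attracts everybody else, but may abandon the announced opinion in the same
round. Indeed, two agents can swap opinions forever. The proof in~\cite{aranda}
therefore selects a reference speaker and treats two kinds of rounds
separately. If somebody is silent, the speaker is shown to retain some weight
on their own opinion. If nobody is silent, the speaker is chosen not to be a
unique extreme and is estimated apart from the other agents.

We avoid these distinctions by adding up all the voices instead of following
one of them. When the sums of two agents are compared, the speakers' common
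contribution cancels, and only the \emph{number} of speakers matters.

\emph{Contributions.}
\begin{enumerate}
\item We give a self-contained proof of the consensus theorem for $\SOM$
cliques with $n\geq3$ agents. As in~\cite{aranda}, the weights, initial states,
tolerance radii and majority thresholds are arbitrary, and self-influence may
be zero.
\item The proof shows that, on such a clique, a round with $s$ speakers
multiplies the range of opinions by at most $1-c\,(n-1-|n-1-s|)$, where $c$ is
the least influence between distinct agents. We show that this factor is
attained for all admissible $n$, $s$ and $c$.
\end{enumerate}

Section~\ref{sec:model} recalls the model, Section~\ref{sec:results} presents
the results and the proof strategy, and Section~\ref{sec:related} compares the
argument with earlier ones. The complete proofs are in the Appendix.

\section{The Opinion Model}\label{sec:model}

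All notions in this section come from~\cite{aranda}.

\subsection{The Influence Graph}

\begin{definition}[Influence Graph]
An \emph{$n$-agent influence graph} $G=(A,E,I)$ consists of the agents
$A=\{1,\dots,n\}$, edges $E\subseteq A\times A$, and weights $I_{ji}\in[0,1]$
such that $I_{ji}>0$ iff $(j,i)\in E$, and $\sum_{j\in A}I_{ji}=1$ for every
$i\in A$.
\end{definition}

The weight $I_{ji}$ measures the influence of $j$ on $i$. The \emph{neighbors}
of $i$ form the set $N_i=\{j\neq i : (j,i)\in E\}$. We call $G$ a \emph{clique}
if $I_{ji}>0$ whenever $j\neq i$. No condition is placed on $I_{ii}$.

\subsection{Memoryless Silence Models}

At time $t\in\mathbb{N}$, agent $i$ has an opinion $\B_i^t\in[0,1]$ and either
speaks ($\Sv_i^t=1$) or is silent ($\Sv_i^t=0$). The speaking neighbors of $i$
form the set $N_i^t=\{j\in N_i:\Sv_j^t=1\}$.

\begin{definition}[$\SOM$]
An \emph{$\SOM$ model} is given by an influence graph $G$, initial states
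$\B^0\in[0,1]^n$ and $\Sv^0\in\{0,1\}^n$, and, for each agent $i$, a
\emph{tolerance radius} $\tau_i\in[0,1]$ and a \emph{majority threshold}
$\mathcal{M}_i\in[0,1]$. It evolves by
\begin{gather}
\B_i^{t+1}=\B_i^t+\sum_{j\in N_i}I_{ji}\,\Sv_j^t\,(\B_j^t-\B_i^t),
\label{eq:opinion}\\
\Sv_i^{t+1}=1 \quad\text{iff}\quad
\mathcal{M}_i\,|N_i^t|\leq
\bigl|\{j\in N_i^t : |\B_i^t-\B_j^t|\leq\tau_i\}\bigr|.
\label{eq:silence}
\end{gather}
\end{definition}

\section{Results on Consensus}\label{sec:results}

\begin{definition}[Consensus]
The agents \emph{converge to consensus} if the $n$ sequences
$(\B_i^t)_{t\in\mathbb{N}}$ have a common limit $v\in[0,1]$.
\end{definition}

We denote the extreme opinions, the \emph{range}, and the \emph{number of
speakers} at time $t$ by
\[
L_t=\min_{i\in A}\B_i^t,\qquad U_t=\max_{i\in A}\B_i^t,\qquad
R_t=U_t-L_t,\qquad s_t=\sum_{j\in A}\Sv_j^t .
\]

\subsection{Perceived Opinions}

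In Eq.~\ref{eq:opinion}, a silent neighbor has the same effect as one who fully
agrees with the listener. Accordingly, we define the opinion that $i$
\emph{perceives} from $j$, and the unweighted sum of what $i$ perceives from
the other agents, as
\[
h_{ij}^t=\B_i^t+\Sv_j^t\,(\B_j^t-\B_i^t),
\qquad\qquad H_i^t=\sum_{j\neq i}h_{ij}^t .
\]
Each $h_{ij}^t$ equals $\B_i^t$ or $\B_j^t$, so it lies in $[L_t,U_t]$.

\begin{restatable}[Perceived Opinions]{lemma}{lemPerceived}\label{lem:perceived}
In an $n$-agent $\SOM$ model, for all $i\in A$ and $t\in\mathbb{N}$,
\[
\textup{(i)}\ \ \B_i^{t+1}=\sum_{j\in A}I_{ji}\,h_{ij}^t,
\qquad\quad
\textup{(ii)}\ \ H_i^t=(n-1-s_t)\,\B_i^t+\sum_{j\in A}\Sv_j^t\,\B_j^t .
\]
\end{restatable}

Part (ii) is the key identity. Neither its slope $n-1-s_t$ nor its last term
depends on $i$.

\subsection{Consensus in $\SOM$ Cliques}

For a clique with $n\geq2$ agents, let $c=\min_{j\neq i}I_{ji}$. Since the
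weights on each agent sum to one, $0<c\leq 1/(n-1)$.

The argument has three steps. (\emph{a})~Each new opinion is an average of
perceived opinions. Its distances to $U_t$ and $L_t$ can thus be bounded from
below by lowering every weight between distinct agents to $c$.
(\emph{b})~These bounds involve only the sums $H_i^t$, and by
Lem.~\ref{lem:perceived}(ii) any two of the sums differ by at most
$|n-1-s_t|\,R_t$. (\emph{c})~For $n\geq3$, this makes the range contract in
every round with a speaker, and such a round occurs at least once in any two
consecutive rounds.

Steps (\emph{a}) and (\emph{b}) give the following inequality.

\begin{restatable}[Range Contraction]{lemma}{lemContraction}\label{lem:contraction}
In an $\SOM$ model on a clique with $n\geq2$ agents, for all $t\in\mathbb{N}$,
\[
R_t-R_{t+1}\;\geq\;c\,\bigl(n-1-|n-1-s_t|\bigr)\,R_t .
\]
\end{restatable}

Step (\emph{c}) then gives \cite[Th.~2]{aranda}, with an explicit rate.

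\begin{restatable}[Consensus in $\SOM$ Cliques]{theorem}{thmConsensus}\label{thm:consensus}
In every $\SOM$ model on a clique with $n\geq3$ agents, the agents converge to
consensus. Their common limit $v$ satisfies
$|\B_i^t-v|\leq(1-c)^{\lfloor t/2\rfloor}R_0$ for all $i\in A$ and
$t\in\mathbb{N}$.
\end{restatable}

\begin{remark}
Lem.~\ref{lem:contraction} shows where the third agent is needed. For
$1\leq s_t\leq n$, its coefficient vanishes only when $n=s_t=2$. This is the
situation in the counterexample of~\cite{aranda}, where $I_{12}=I_{21}=1$ and
two agents who always speak exchange their opinions in every round.
\end{remark}

\subsection{Tightness of the Contraction}

By Lem.~\ref{lem:contraction}, a round with $s\leq n-1$ speakers multiplies the
range by at most $1-sc$, and a round with $n$ speakers multiplies it by at most
$1-(n-2)c$. The factor obtained in~\cite{aranda}, for $n\geq3$ and any round
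with a speaker, is $1-I_{min}$, where $I_{min}\leq c$ is the least positive
weight. The next result, which is not needed for Th.~\ref{thm:consensus}, shows
that our one-step factors cannot be lowered.

\begin{restatable}[Tightness]{proposition}{propTight}\label{prop:tight}
Let $n\geq3$, $0<c\leq1/(n-1)$ and $s\in\{0,\dots,n\}$. Some $\SOM$ model on an
$n$-agent clique with $\min_{j\neq i}I_{ji}=c$, $s_0=s$ and $R_0=1$ attains
equality in Lem.~\ref{lem:contraction} at $t=0$.
\end{restatable}

\section{Conclusions and Related Work}\label{sec:related}

We derived consensus in $\SOM$ cliques with at least three agents from one
identity and one inequality. The inequality depends on the state of silence
only through the number of speakers. It accounts for the two-agent exception
and is tight for a single round. We do not claim that the rate over many rounds
in Th.~\ref{thm:consensus} is optimal.

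\emph{Related Work.} The model and the consensus theorem are due to Aranda et
al.~\cite{aranda}, and theirs is the only earlier proof for this model that we
know of. We keep their plan of contracting the range. We also use, and prove
again, three of their observations: the weight of a silent neighbor passes to
the listener's own opinion, the extremes are monotone, and total silence lasts
only one round. What we add is the use of Lem.~\ref{lem:perceived}(ii), which
replaces the choice of a speaker and the case analysis in their main lemma.

Bounding the range of an average through its least weight is a classical idea
that goes back to Markov. Lowering the weights to a common floor, as in
step~(\emph{a}), is in the spirit of Doeblin's minorization. See~\cite{seneta}
for this theory. The usual one-step minorization needs an opinion to which
\emph{every} agent gives positive weight, and there is none when all agents
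speak and have no self-influence. Our floor excludes the diagonal, and
Lem.~\ref{lem:perceived}(ii) measures exactly how the resulting sums vary from
agent to agent.

The theorem can also be derived from the theory of scrambling matrices and
ergodicity coefficients of Hajnal~\cite{hajnal} and Dobrushin~\cite{dobrushin}.
Charron-Bost, F\"ugger and Nowak~\cite{charron} use that theory to prove
agreement, with or without self-loops, in \emph{nonsplit} networks whose
positive weights are bounded away from zero. In these networks, any two agents
listen to a common agent in each round. To take this route here, one forms the
update matrix of a round with a speaker and finds a common agent for each pair,
distinguishing whether or not somebody outside the pair speaks. One then
invokes or proves Dobrushin's contraction inequality. Our proof needs neither
that distinction nor that inequality.

More recently, Paz et al.~\cite{paz} derived from Hajnal's criterion a
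consensus condition for changing influence graphs. It asks for an agent whose
cumulative influence reaches everybody, with strength bounded below, on each
interval of a partition of time. In the present model, a single round with
speakers need not supply such an agent, so rounds would have to be combined.
Charalambous~\cite{charalambous} studies consensus under the Spiral of Silence
in a different model, with bounded confidence and random group meetings.

\appendix
\section{Appendix}

\lemPerceived*
\begin{proof}
Both parts follow by substituting the definition of $h_{ij}^t$. Since
$\sum_{j\in A} I_{ji}=1$, the sum in (i) equals
$\B_i^t+\sum_{j\in A}I_{ji}\Sv_j^t(\B_j^t-\B_i^t)$. This is
Eq.~\ref{eq:opinion}, as the terms with $j\notin N_i$ vanish. Likewise
$H_i^t=(n-1)\B_i^t+\sum_{j\in A}\Sv_j^t(\B_j^t-\B_i^t)$, as the term $j=i$
vanishes. Collecting the multiples of $\B_i^t$ gives (ii). \qed
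\end{proof}

\lemContraction*
\begin{proof}
Let $p,q\in A$ satisfy $\B_p^{t+1}=U_{t+1}$ and $\B_q^{t+1}=L_{t+1}$. By
Lem.~\ref{lem:perceived}(i),
\begin{align*}
U_t-U_{t+1}&=\sum_{j\in A}I_{jp}\,(U_t-h_{pj}^t)
   \;\geq\;c\,\bigl((n-1)\,U_t-H_p^t\bigr),\\
L_{t+1}-L_t&=\sum_{j\in A}I_{jq}\,(h_{qj}^t-L_t)
   \;\geq\;c\,\bigl(H_q^t-(n-1)\,L_t\bigr).
\end{align*}
In each sum all the differences are nonnegative, so we could drop the
self-influence term and lower the other weights to $c$. Now add the two lines.
By Lem.~\ref{lem:perceived}(ii),
\[
H_p^t-H_q^t=(n-1-s_t)(\B_p^t-\B_q^t)\leq|n-1-s_t|\,R_t ,
\]
and the claim follows. \qed
\end{proof}

\thmConsensus*
\begin{proof}
By Lem.~\ref{lem:perceived}(i), each $\B_i^{t+1}$ is an average of points of
$[L_t,U_t]$. These closed intervals are therefore nested and share a point
$v\in[0,1]$. In particular, $R_t$ is non-increasing and $|\B_i^t-v|\leq R_t$.

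If $s_t\geq1$, then $-1\leq n-1-s_t\leq n-2$. As $n\geq3$, we get
$|n-1-s_t|\leq n-2$, and Lem.~\ref{lem:contraction} gives
$R_{t+1}\leq(1-c)R_t$. This applies to at least one of any two consecutive
rounds: if $s_t=0$, the condition in Eq.~\ref{eq:silence} reads $0\leq0$ for
every agent, so $s_{t+1}=n$. Hence
$R_t\leq(1-c)^{\lfloor t/2\rfloor}R_0$, which tends to $0$. \qed
\end{proof}

\propTight*
\begin{proof}
Take $\B^0=(1,0,\dots,0)$, any $s$ initial speakers, and any tolerance radii
and majority thresholds. We specify the weights between distinct agents, and
self-influence takes up the remaining weight.

For $s\leq n-1$, let all these weights be $c$. Then
$\B_i^1=(1-sc)\,\B_i^0+c\sum_{j\in A}\Sv_j^0\B_j^0$ for every $i$. Since
$1-sc\geq0$, we get $R_1=1-sc$.

For $s=n$, let $I_{12}=I_{21}=1-(n-2)c$, which is at least $c$, and let all
other weights between distinct agents be $c$. Then $\B_1^1=I_{11}=0$ and
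$\B_2^1=I_{12}$, so $R_1\geq1-(n-2)c$. Lem.~\ref{lem:contraction} gives the
reverse inequality. \qed
\end{proof}

\end{document}
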